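# Guarantees for Mode-Seeking Variational Inference on Multi-Modal Symmetric Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) can recover the mean and correlation matrix of a symmetric target even when the variational family is misspecified. For the reverse Kullback–Leibler divergence, the standard objective, existing guarantees need a unimodal target or an assumption of uniqueness. The same holds for $\alpha$-divergences with $\alpha\in(0,1)$, because on multi-modal targets the global minimizer can sit on a single mode. We ask: *must VI with these divergences fail on such targets?*

We prove that it need not. Started from a sufficiently wide Gaussian, natural-gradient VI recovers the exact mean of every even symmetric target and the exact correlations of every elliptically symmetric target, subject only to smoothness and tail conditions. The standard fixed-point iteration does the same for every $\alpha\in(0,1)$. Convergence is exponential, at rates that do not depend on the target. With Monte Carlo gradients, VI finds the mean in polynomial time on a class of targets where drawing a single approximate sample takes exponentially many queries. This guarantee is stable under small violations of symmetry. Among smooth, positive elliptical families with finite variance and entropy, the underlying stability holds only for Gaussians.

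## 1 Introduction

VI replaces an intractable density $p$ by a member $q$ of a simple family, chosen by decreasing a divergence [3]. The family rarely contains $p$, so one would like to know which statistics of $p$ survive the approximation.

Margossian and Saul [14] showed that symmetry gives an answer. For a log-concave target, minimizing the reverse KL divergence (RKL) over a location-scale family recovers the mean under even symmetry and the correlations under elliptical symmetry. Margossian, Rankin and Saul [13] extended this to strictly convex $f$-divergences and strictly unimodal elliptical targets. Marks, Paccagnan and van der Wilk [15] treated general symmetry groups, assuming a unique minimizer.

Zellinger and Vergari [22] reached multi-modal targets by changing the objective to the forward KL divergence (FKL) or an $\alpha$-divergence with $\alpha>1$. They note that these objectives are hard to optimize, that the FKL calls for biased estimators when $p$ is unnormalized, and that the range $\alpha\in(0,1)$ remains open. This leaves the question: *Can the tractable, mode-seeking objectives recover the statistics of a multi-modal symmetric target?*

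For global minimizers the answer is no (Proposition 1). We therefore study the solution that the algorithm reaches, and for that solution the answer is yes. Our contributions are as follows.

**(1)** In Sec. 3.1 we prove exact recovery of the mean for the RKL and all $\alpha\in(0,1)$, from any initial mean and a sufficiently wide initial covariance. The number, depth and separation of the modes are unrestricted. We also show that the best correctly centered Gaussian is a local minimizer of every regular $f$-divergence, and that the underlying stability characterizes the Gaussian family.

**(2)** In Sec. 3.2 we prove exact recovery of correlations for the same algorithms, with no monotonicity assumption on the radial profile.

**(3)** In Sec. 4 we give explicit polynomial bounds for the stochastic algorithm, which uses only derivatives of the unnormalized log-density. On the same class of targets, sampling takes exponentially many queries, and so does computing the mean without symmetry.

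The algorithms are standard [1, 10, 16]. Known global rates for Gaussian VI flows typically assume strong log-concavity [2, 4, 11]. Several of our ingredients are also classical:

- The identity linking derivatives in mean and covariance is Price's theorem [20], used for VI by Opper and Archambeau [18].
- Starting wide is the idea behind Gaussian continuation [17].
- The cancellation we exploit is the one that makes Newton's method converge cubically to the zero of an odd function.
- The coexistence of covering and single-mode local optima is familiar from examples [16].

What is new, to our knowledge, is that symmetry makes the correct solution attracting whatever the modes of the target, and that a wide start reaches it.

## 2 Gaussian VI under symmetries

Let $p\propto e^{-V}$ be a density on $\mathbb R^d$, let $q=\mathcal N(\nu,S)$, and write $P=S^{-1}$. An $f$-divergence is $D_f(p,q)=\int f(p/q)\,q$. We focus on
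$$D_0(p,q)=\mathrm{KL}(q\|p),\qquad D_\alpha(p,q)=\frac{1-A_\alpha(q)}{\alpha(1-\alpha)},\quad A_\alpha(q)=\int p^\alpha q^{1-\alpha}\quad(0<\alpha<1).$$

**Assumption A1 (even symmetry).** $p(\mu+x)=p(\mu-x)$ for all $x$.

**Assumption A2 (elliptical symmetry).** $d\ge2$, and $p(x)$ depends only on $(x-\mu)^\top M^{-1}(x-\mu)$ for some $M\succ0$.

When the moments exist, $\mu$ is the mean of $p$, and under A2 its correlation matrix is $\operatorname{Corr}(M)=(M_{ij}/\sqrt{M_{ii}M_{jj}})$. The algorithm knows neither $\mu$ nor $M$. For Gaussians, the earlier guarantees read as follows.

**Theorem 0 (previous results).** *Under the regularity conditions of the cited works, the global minimizer has $\nu=\mu$ under A1, and $S\propto M$ under A2, in each of these cases:*

1. *the divergence is the RKL and $p$ is log-concave [14];*
2. *$f$ is strictly convex and $p$ is elliptical and strictly unimodal [13];*
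3. *the divergence is the FKL or an $\alpha$-divergence with $\alpha>1$ [22].*

A well-known example shows that the third case cannot extend to $\alpha<1$.

**Proposition 1.** *Let $\alpha\in[0,1)$ and $p=\frac12\mathcal N(ae_1,I)+\frac12\mathcal N(-ae_1,I)$. For large $a$, no global Gaussian minimizer of $D_\alpha$ has mean $0$.*

**Algorithms.** Put
$$g(\nu,S)=\mathbb E_q\nabla V,\qquad H(\nu,S)=\nabla_\nu g=\mathbb E_q[\nabla V(x)(x-\nu)^\top]P.$$
The matrix $H$ is symmetric, and equals $\mathbb E_q\nabla^2V$ for sufficiently regular $V$. For $\alpha=0$ we use the natural-gradient flow
$$\dot\nu=-Sg,\qquad \dot P=H-P.\tag{1}$$
For $\alpha\in(0,1)$ we use the moment-matching iteration [16, 5, 7]
$$\nu_{t+1}=\mathbb E_{\pi_t}x,\qquad S_{t+1}=\operatorname{Cov}_{\pi_t}x,\qquad \pi_t\propto p^\alpha q_t^{1-\alpha}.\tag{2}$$
Both methods decrease $D_\alpha$, and their fixed points are its stationary points.

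**Definition 1 (wide start).** A statement holds *from a wide start* if, for every $\nu_0\in\mathbb R^d$ and $\Sigma\succ0$, it holds for the initialization $\mathcal N(\nu_0,R^2\Sigma)$ once $R$ is large enough.

**Assumption A3 (tails).** If $\alpha\in(0,1)$, then $\int(1+\|x\|^2)p^\alpha<\infty$. If $\alpha=0$, then $V\in C^1$, and for some $k\ge0$ we have $\|\nabla V(x)\|\le C(1+\|x\|)^{k-1}$ and
$$\liminf_{\|x\|\to\infty}\frac{x\cdot\nabla V(x)}{\|x\|^k}>0\quad(k>0),\qquad \lim_{\|x\|\to\infty}x\cdot\nabla V(x)=a_\infty>d\quad(k=0).$$

For $\alpha=0$, this covers all finite Gaussian mixtures, finite Student-t mixtures with common degrees of freedom, and polynomial potentials with a positive definite leading form. For $\alpha>0$, the target may be discontinuous and have disconnected support.

## 3 Guarantees for the RKL and for $\alpha\in(0,1)$

All proofs are in Appendix A. Time $t$ is continuous for (1) and integer for (2).

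### 3.1 Recovering the mean

Set $\lambda_0=e^{-1}$, and $\lambda_\alpha=1-\alpha$ for $\alpha\in(0,1)$.

**Theorem 1.** *Let $\alpha\in[0,1)$ and assume A1 and A3. From a wide start, $S_t$ stays in a compact set of positive definite matrices and*
$$\|\nu_t-\mu\|=O(\lambda_\alpha^{\,t}).$$

The required width and the implied constant depend on the target, but the rate does not. The theorem applies to the target of Proposition 1 for every separation $a$.

**Intuition for Theorem 1.** The error $\nu-\mu$ can grow temporarily, because $H$ can have negative eigenvalues. The right quantity to track is
$$\eta=P(\nu-\mu).$$
Along (1) it satisfies
$$\dot\eta=-\eta+\rho,\qquad \rho=H(\nu,S)(\nu-\mu)-g(\nu,S).\tag{3}$$
Under A1, $g$ is an odd function of $\nu-\mu$, and $H$ is its derivative. Hence $\rho$ is of third order, for every $S$, and the linear part of (3) does not involve the target. Negative curvature pushes the mean outward, but it lowers the precision by exactly the compensating amount. A wide start makes $\eta$ small wherever $\nu_0$ lies. The proof shows that the cubic term stays negligible while $S$ contracts from its large initial value.

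A local form of this stability holds for every divergence and does not refer to an algorithm.

**Theorem 2.** *Assume A1 and $f''>0$. Let $S_*$ be a local minimizer of $S\mapsto D_f(p,\mathcal N(\mu,S))$. Suppose that near $(\mu,S_*)$ the divergence is $C^2$ and may be differentiated twice under the integral. Then $\nabla^2_\nu D_f(\mu,S_*)\succ0$, and $\mathcal N(\mu,S_*)$ is a local minimizer among all Gaussians.*

For $\alpha\in[0,1)$ under A3, the regularity is automatic and $S_*$ exists by Lemma 1.

Zellinger and Vergari [22] give examples in which the true mean is a local *maximizer*, with the scale held fixed. By Theorem 2, this cannot happen for a Gaussian whose covariance has been optimized. For other families it can.

**Theorem 3.** *Let $q_\circ(x)=\psi(\|x\|^2)$ be a density with finite variance and entropy, where $\psi:[0,\infty)\to(0,\infty)$ is $C^2$. Consider the RKL on the location-scale family generated by $q_\circ$. If $q_\circ$ is not Gaussian, there is a smooth spherically symmetric target with Gaussian tails such that:*

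- *with $\nu=0$ fixed, $S=I$ is a strict local minimizer;*
- *with $S=I$ fixed, $\nu=0$ is a strict local maximizer.*

This is consistent with an experiment in the appendix of [22]. On a 16-dimensional bimodal target, the RKL fit has mean error $1.5\cdot10^{-3}$ with a Gaussian and $0.70$ with a Student-t.

**Partial symmetries.** Suppose $p$ is only invariant under reflecting a block of coordinates $x_\Omega$ about $\mu_\Omega$. As in [22], restrict $S$ to be block-diagonal, so that (2) discards the off-diagonal block. For $\alpha\in(0,1)$, the proof of Theorem 1 then gives $\|\nu_{t,\Omega}-\mu_\Omega\|=O(\lambda_\alpha^t)$.

### 3.2 Recovering correlations

Set $\bar\lambda_0=e^{-d/(d+2)}$, and $\bar\lambda_\alpha=1-\alpha d/(d+2)$ for $\alpha\in(0,1)$.

**Theorem 4.** *Let $\alpha\in[0,1)$ and assume A2 and A3.*

*(a) Let $\lambda\in(\bar\lambda_\alpha,1)$. From a wide start, $(\nu_t,S_t)$ converges to a stationary point $(\mu,M/\tau)$ with $\tau>0$, and*
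$$\|\operatorname{Corr}(S_t)-\operatorname{Corr}(M)\|=O(\lambda^t).$$

*(b) Every local minimizer of $D_\alpha$ on the ray $\{\mathcal N(\mu,M/\tau):\tau>0\}$ is a local minimizer among all Gaussians.*

**Intuition for Theorem 4.** Near the ray, an error has three components: location, overall scale and shape. To first order, one step multiplies each by its own factor. These factors obey an exact relation, which for (2) reads
$$\text{shape factor}=\frac{d}{d+2}\,(\text{location factor})+\frac{2}{d+2}\,(\text{scale factor}).$$
For (1), the same relation holds between their logarithms. The location factor is always $\lambda_\alpha$. The scale factor depends on the target and can be large. However, scale is one-dimensional, so a trajectory arriving from large scales can only settle where this factor is at most one. At such a point the shape factor is at most $\bar\lambda_\alpha$.

## 4 What happens with stochastic gradients

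### 4.1 Polynomial-time recovery of the mean

We now discretize (1) and replace its expectations by unbiased estimates based on antithetic pairs [8]. At step $n$, draw $y_1,\dots,y_{B_n}$ independently from $\mathcal N(0,S_n)$. Let $\hat g$ and $\hat H$ be the averages of $\nabla V$ and $\nabla^2V$ over the $2B_n$ points $\nu_n\pm y_i$. The update is the usual natural-gradient step [10]:
$$P_{n+1}=(1-\gamma_n)P_n+\gamma_n\hat H,\qquad \nu_{n+1}=\nu_n-\gamma_nP_{n+1}^{-1}\hat g.\tag{4}$$

**Assumption A4.** $V\in C^2$, $\|\nabla^2V\|\le L$, and for some $m>0$, $b\ge0$ and all $x,y$,
$$(\nabla V(x)-\nabla V(y))\cdot(x-y)\ge m\|x-y\|^2-b.$$

This asks for convexity only at long range. For example, take any mixture of unit-covariance Gaussians whose centers lie in a ball of radius $r$. It satisfies A4 with $L=\max(1,r^2)$, $m=\frac12$ and $b=2r^2$, however many components it has.

We also allow the symmetry to be approximate. For a point $c$, unknown to the algorithm, put
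$$\varepsilon=\tfrac12\sup_y\|\nabla V(c+y)+\nabla V(c-y)\|,\qquad \Delta=1+\sqrt L\,\|\nu_0-c\|.$$
Under A1 we can take $c=\mu$ and $\varepsilon=0$. Write $\kappa=L/m$ and $\beta=1+b/4$.

**Theorem 5.** *Assume A4 and $\varepsilon\le m/(24\beta\sqrt L)$, and let $\omega\in(0,1)$. Run (4) from $S_0=R^2I$ with*
$$R^2\ge\frac{22\beta\Delta^3}{m},\qquad \gamma_0=\frac1\beta,\qquad 0<\gamma_n\le\frac1\beta,\qquad B_n\ge C\kappa^2(\beta+\Delta)^2\log\frac{d(n+2)}{\omega},$$
*where $C$ is an absolute constant. With probability at least $1-\omega$, for all $n\ge1$ we have $P_n\succeq\frac m{2\beta}I$ and*
$$\|\nu_n-\mathbb E_px\|\le\frac1{2\sqrt L}\exp\Big(-\frac12\sum_{j=1}^{n-1}\gamma_j\Big)+\frac{20(d+\beta)\,\varepsilon}{m}.$$

Under exact symmetry and with $\gamma_n=1/\beta$, accuracy $\epsilon/\sqrt L$ takes $O(\beta\log(1/\epsilon))$ steps. There is no Monte Carlo error floor, because the noise in the mean update vanishes at $\nu=\mu$. For fixed $\kappa$, $\beta$ and $\Delta$, the number of gradient and Hessian evaluations grows only logarithmically with the dimension.

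### 4.2 Comparison with sampling

The next statement uses a standard hidden-mode construction; see [6, 9] for related lower bounds. A query returns $V$ and all its derivatives at one point.

**Proposition 2.** *There is an absolute constant $C$ with the following property. On the smooth targets satisfying A4 with $L=C$, $m=\frac12$ and $b=Cd$, any randomized algorithm for either task below needs at least $e^{d/3}/6-1$ queries in the worst case:*

1. *producing one sample whose law is within total variation $\frac12$ of an even symmetric target;*
2. *estimating the mean of a general target to within $\sqrt d$ with probability $\frac12$.*

On the even symmetric targets in this class, and from initial distance $O(\sqrt d)$, Theorem 5 needs $O(d^3)$ evaluations up to logarithmic factors. Symmetry thus turns an exponentially hard problem into a polynomial one. VI obtains this gain, while any method that first samples from $p$ does not.

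## 5 Discussion & future work

A mode-seeking divergence can have a global minimizer that ignores the symmetry of the target. We have shown that full-covariance Gaussian VI still has a stable symmetric solution, and that standard algorithms recover the symmetric statistics from a wide start. This gives exact guarantees on multi-modal targets for the RKL and all $\alpha\in(0,1)$. One practical consequence is that restarting VI and keeping the lowest divergence can replace an exact mean by a wrong one.

The analysis has several limitations:

- The required width is explicit only in Theorem 5, and we give no polynomial bound for correlations.
- Iteration (2) uses exact moments. We do not analyze its self-normalized importance sampling version.
- For other optimizers we prove only local minimality. Some of the Adam runs in [22] do end at a single mode.
- The proof of Theorem 2 needs the full covariance. For mean-field families, symmetric solutions can be unstable [12].
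- As in earlier work, the overall scale of the covariance need not be recovered.

It would be useful to determine which other symmetry groups have this stability.

## A Proofs

Both (1) and (2) commute with invertible affine maps, and these maps preserve A3. We therefore take $\mu=0$, and $M=I$ under A2. In A.1–A.3, constants may depend on $p,\alpha,d,\nu_0,\Sigma$, but not on $R$ or $t$. We write
$$\eta=P\nu,\qquad \delta=\nu^\top P\nu=\eta^\top S\eta,\qquad J=\mathbb E_qV-\tfrac12\log\det S.$$
Up to a constant, $J$ is the RKL. Gaussian densities satisfy $\nabla_Sq=\frac12\nabla_\nu^2q$, so $\nabla_SJ=\frac12(H-P)$.

### A.1 Lemmas

**Lemma 1 (descent and compactness).** *Assume A3. The flow (1) decreases $J$, and the iteration (2) increases $A_\alpha$. The sets $\{J\le a\}$, and $\{A_\alpha\ge a\}$ for $a>0$, are compact in the space of nondegenerate Gaussians. For large $R$, the flow satisfies $\sup_t\mathbb E_{q_t}\|x\|^2\lesssim R^2$ if $k>0$, and $\lesssim R^{5/2}$ if $k=0$.*

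*Proof.* Along (1),
$$\dot J=-g^\top Sg-\tfrac12\|S^{1/2}(H-P)S^{1/2}\|_F^2\le0.$$
Let $s^2=\mathbb E_q\|x\|^2$. Some coordinate has second moment at least $s^2/d$. Also, $\mathbb E\log|X|$ is bounded below over all real Gaussians with $\mathbb EX^2=1$. Hence $\mathbb E_q\log\|x\|\ge\log s-C$. Moreover, $\frac12\log\det S\le d\log s$.

If $k>0$, integrating A3 along rays gives $c\|x\|^k-C\le V\le C(1+\|x\|^k)$. By Jensen's inequality, $J\ge c's^k-C'$. Initially $J\lesssim R^k$, so $s\lesssim R$ for all time.

If $k=0$, then $V=(a_\infty+o(1))\log\|x\|$ at infinity. For each small $h>0$,
$$J\ge(a_\infty-d-h)\log s-C_h,\qquad J(\nu_0,S_0)\le(a_\infty-d+h)\log R+C_h.$$
Taking $h$ small gives $s\lesssim R^{5/4}$. In both cases, a bound on $J$ bounds $s$ above and $\det S$ below. This proves compactness, and hence global existence of the flow.

For (2), $q_{t+1}$ maximizes $\mathbb E_{\pi_t}\log q$ over Gaussians. As in [5], Jensen's inequality gives
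$$\frac{A_\alpha(q_{t+1})}{A_\alpha(q_t)}=\mathbb E_{\pi_t}\Big(\frac{q_{t+1}}{q_t}\Big)^{1-\alpha}\ge\exp\Big((1-\alpha)\,\mathbb E_{\pi_t}\log\frac{q_{t+1}}{q_t}\Big)\ge1.$$
For a ball $\mathcal B$ and $E=\mathcal B\cap\{p\le N\}$, Hölder's inequality gives
$$A_\alpha(q)\le p(E^c)^\alpha+N^\alpha\int_{\mathcal B}q^{1-\alpha}.$$
The first term is small when $\mathcal B$ and $N$ are large. Suppose $q$ leaves every compact set. Along a subsequence, either $q(\mathcal B)\to0$, or $\lambda_{\min}(S)\to0$ and $q$ concentrates on a slab of vanishing width. In both cases Hölder's inequality gives $\int_{\mathcal B}q^{1-\alpha}\to0$. Thus $A_\alpha(q)\to0$. ∎

**Lemma 2 (cubic remainder).** *Let $V$ be even, and let $G=\sup_{|u|\le1}\|\nabla V\|_{L^2(\mathcal N(u\nu,S))}$. Then*
$$\|\rho\|\le G\delta^{3/2},\qquad \|H(\nu,S)-H(0,S)\|\le2G\delta\|P\|^{1/2}.$$
*If $\|\nabla^2V\|\le L$, then also $\|\rho\|\le L\delta\|\nu\|/3$.*

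*Proof.* The function $\phi(u)=g(u\nu,S)$ is odd, so $\phi(0)=\phi''(0)=0$. Therefore
$$\rho=\phi'(1)-\phi(1)=\int_0^1u\,\phi''(u)\,du,\qquad \|\rho\|\le\tfrac13\sup_{[0,1]}\|\phi'''\|.$$
Take the third derivative of $q$ in its mean along $v_1,v_2,v_3$ and divide by $q$. The result is a Hermite polynomial with $L^2(q)$ norm at most $\sqrt6\prod_i\|P^{1/2}v_i\|$. By Cauchy–Schwarz, $\|\phi'''\|\le\sqrt6\,G\delta^{3/2}$.

In the same way, $\|\partial_u^2H(u\nu,S)\|\le\sqrt6\,G\delta\|P\|^{1/2}$. Since $H(u\nu,S)$ is even in $u$, the second bound follows.

For the last bound, put one derivative on $\nabla V$ and two on $q$. With $Z$ standard normal, $\|\phi'''\|\le L\|\nu\|\delta\,\mathbb E|Z^2-1|\le L\|\nu\|\delta$. ∎

For (2), the corresponding fact is as follows. The function
$$\Psi(\theta,Q)=\log\int p^\alpha e^{\theta\cdot x-x^\top Qx/2}\,dx$$
is smooth for $Q\succ0$, and it is even in $\theta$ under A1. We have $\eta_{t+1}=(\nabla_\theta^2\Psi)^{-1}\nabla_\theta\Psi$, evaluated at $(\theta,Q)=(1-\alpha)(\eta_t,P_t)$. This map is odd in $\theta$, with derivative $I$ at $\theta=0$. Hence, uniformly for $P_t$ in a compact set and $\eta_t$ bounded,
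$$\eta_{t+1}=(1-\alpha)\eta_t+O(\|\eta_t\|^3).\tag{5}$$

Under A2, write $P=\tau I+B$ with $\operatorname{tr}B=0$, and put $\zeta=(\eta,B)$. Let $\Phi$ be one step of (2), or the time-one map of (1), in the coordinates $(\tau,\zeta)$. It is smooth, and by rotation invariance $\Phi(\tau,0)=(T(\tau),0)$ for some function $T$.

**Lemma 3 (the three factors).** *Assume A2 and A3. The map $T$ is strictly increasing, its fixed points are isolated, and $T(\tau)<\tau$ for some arbitrarily large values of $\tau$. The derivative of $\Phi$ at $(\tau,0)$ is block-diagonal. It multiplies $\eta$ by $\lambda_\alpha$, and $B$ by*
$$\Lambda(\tau)=\begin{cases}e^{-d/(d+2)}\,T'(\tau)^{2/(d+2)},&\alpha=0,\\[2pt] \dfrac{d(1-\alpha)+2T'(\tau)}{d+2},&0<\alpha<1.\end{cases}$$

*Proof.* The factor for $\eta$ follows from (3), Lemma 2 and (5). The blocks mixing $\eta$ and $P$ vanish because $\Phi$ commutes with $\eta\mapsto-\eta$.

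Let $\alpha=0$, and write the flow on the ray as $\dot\tau=F(\tau)$. At $(0,I/\tau)$, the tensor $\nabla_\nu^4\mathbb E_qV$ is symmetric and rotation invariant. It is therefore a multiple of $\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}$. Since $\nabla_Sq=\frac12\nabla_\nu^2q$, the derivative of $H$ with respect to $P$ has the form
$$E\mapsto h(\tau)\big((\operatorname{tr}E)I+2E\big).$$
Taking $E=I$ gives $F'=(d+2)h-1$. On traceless matrices, the linearized flow therefore has rate
$$2h-1=\frac{2F'-d}{d+2}.\tag{6}$$
Integrate over unit time and use $T'(\tau)=\exp\int_0^1F'(\tau_s)\,ds>0$. This gives the formula for $\Lambda$.

Let $\alpha>0$. On the ray, the tilted law $\pi$ is spherical. Put $m_2=\mathbb E_\pi\|x\|^2/d$ and $m_4=\mathbb E_\pi\|x\|^4/(d(d+2))$. The derivative of $P_+=(\operatorname{Cov}_\pi x)^{-1}$ with respect to $P$ is
$$E\mapsto\frac{1-\alpha}{2m_2^2}\operatorname{Cov}_\pi(xx^\top,x^\top Ex)=\frac{1-\alpha}{2m_2^2}\big((m_4-m_2^2)(\operatorname{tr}E)I+2m_4E\big).$$
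Thus $\Lambda=(1-\alpha)m_4/m_2^2$ and $2T'=(d+2)\Lambda-d(1-\alpha)$. Moreover, $T'$ is a positive multiple of $\operatorname{Var}_\pi\|x\|^2>0$.

Finally, on the ray,
$$\partial_\tau J=-\frac{d\,F(\tau)}{2\tau^2},\qquad \partial_\tau\log A_\alpha=\frac{(1-\alpha)d}{2}\Big(\frac1\tau-\frac1{T(\tau)}\Big).$$
In both cases $T(\tau)-\tau$ has the sign of $-\partial_\tau D_\alpha$. The divergence is real analytic in $\tau$. By Lemma 1, $J\to\infty$ and $A_\alpha\to0$ as $\tau\to\infty$. The remaining claims follow. ∎

**Lemma 4 (attraction to the ray).** *Assume A2 and A3. Let $T(\tau_1)>\tau_1$ and $\lambda\in(\bar\lambda_\alpha,1)$. Every orbit of $\Phi$ starting close enough to $(\tau_1,0)$ satisfies $\|\zeta_n\|=O(\lambda^n)$, and its first coordinate converges to a fixed point of $T$.*

*Proof.* Let $\tau_*=\inf\{\tau>\tau_1:T(\tau)<\tau\}$. By Lemma 3, this is a finite, isolated fixed point. Choose $\tau_-<\tau_1$ and $\tau_+>\tau_*$ such that $T(\tau)>\tau$ on $[\tau_-,\tau_1]$ and $T(\tau)<\tau$ on $(\tau_*,\tau_+]$. Let $\mathcal I=[\tau_-,\tau_+]$.

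Since $T$ is increasing, it maps $\mathcal I$ into its interior, and
$$|T(\tau)-\tau_*|=|\tau-\tau_*|-|T(\tau)-\tau|\qquad(\tau\in\mathcal I).$$
Immediately to the left of any fixed point in $\mathcal I$ we have $T(\tau)\ge\tau$. Hence $T'\le1$ at that fixed point.

By Lemma 3, the continuous function $\tilde\Lambda=\max(\Lambda,\lambda_\alpha)$ is then at most $\bar\lambda_\alpha$ at every fixed point in $\mathcal I$. Fix $\lambda'\in(\bar\lambda_\alpha,\lambda)$. The compact set $\{\tau\in\mathcal I:\tilde\Lambda\ge\lambda'\}$ contains no fixed point. So for some $K>0$,
$$\tilde\Lambda(\tau)e^{-K|T(\tau)-\tau|}\le\lambda'\quad\text{on }\mathcal I.$$

Write the orbit as $(\tau^{(n)},\zeta_n)$. If $\tau^{(n)}\in\mathcal I$ and $\zeta_n$ is small, smoothness gives $|\tau^{(n+1)}-T(\tau^{(n)})|\le C\|\zeta_n\|$. Thus $\tau^{(n+1)}\in\mathcal I$, and
$$|\tau^{(n+1)}-\tau_*|\le|\tau^{(n)}-\tau_*|-|T(\tau^{(n)})-\tau^{(n)}|+C\|\zeta_n\|.\tag{7}$$
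Smoothness also gives $\|\zeta_{n+1}\|\le(\tilde\Lambda(\tau^{(n)})+C\|\zeta_n\|)\|\zeta_n\|$.

It follows that $\mathcal E_n=\|\zeta_n\|e^{K|\tau^{(n)}-\tau_*|}$ satisfies $\mathcal E_{n+1}\le\lambda\mathcal E_n$ whenever $\mathcal E_n$ is small. By induction this holds for all $n$. Summing (7) gives $\sum_n|T(\tau^{(n)})-\tau^{(n)}|<\infty$. So $\tau^{(n)}$ converges, and its limit is a fixed point. ∎

### A.2 Mean recovery

**Proof of Proposition 1.** The Gaussian $\mathcal N(ae_1,I)$ has RKL at most $\log2$ and $A_\alpha\ge2^{-\alpha}$.

Let $E=\{x:||x_1|-a|\le\sqrt a\}$. The density of a centered real Gaussian at $u$ is at most $1/|u|$. Hence $q(E)=O(a^{-1/2})$ uniformly over centered $q$, while $p(E^c)\to0$ as $a\to\infty$. By Hölder's inequality,
$$A_\alpha(q)\le q(E)^{1-\alpha}+p(E^c)^\alpha\to0$$
uniformly over centered $q$. Also $\mathrm{KL}(q\|p)\ge-2\log A_{1/2}(q)\to\infty$. ∎

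**Proof of Theorem 1 for $\alpha=0$.** If $\eta_0=0$, then $\eta_t\equiv0$. Otherwise put $y_t=e^t\eta_t$, so that $\dot y=e^t\rho$ and $\|y_0\|\lesssim R^{-2}$. Let $[0,t_*]$ be any interval on which $\|y_t\|\le2\|y_0\|$.

Put $\sigma^2=1+\operatorname{tr}S$ and $k_+=\max(k-1,0)$. By Lemma 1, $\delta\le\sigma^2\|\eta\|^2\le1$ on this interval when $R$ is large. Hence $\|\nu\|\le\sigma$ and $G\lesssim\sigma^{k_+}$. Lemma 2 gives
$$\|y_{t_*}-y_0\|\lesssim\|y_0\|\,R^{-4}\int_0^{t_*}e^{-2t}\sigma_t^{3+k_+}\,dt.\tag{8}$$
If $k\le1$, the integral is $O(R^{15/4})$ by Lemma 1.

If $k>1$, we use the speed at which $S$ contracts. Here $\sigma\lesssim R$, so $\|\nu\|\le\|S\|\|\eta\|\lesssim1$. By A3,
$$\frac d{dt}\log\det P=\mathbb E_q[x\cdot\nabla V]-\nu\cdot g-d\ge c\sigma^k-C\sigma^{k-1}-C\ge c'\sigma^k-C'.\tag{9}$$
Next, $\|H\|\le\|P\|^{1/2}\|\nabla V\|_{L^2(q)}\lesssim\|P\|^{1/2}R^{k-1}$. Since $\dot P=H-P$, this gives $\|P_t\|\lesssim R^{2k-2}$. Together with $\|S_t\|\lesssim R^2$, we obtain $|\log\det P_t|\lesssim\log R$.

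Multiplying (9) by $e^{-2t}$ and integrating by parts yields
$$\int_0^{t_*}e^{-2t}\sigma_t^k\,dt\lesssim\log R.$$
Since $\sigma^{3+k_+}=\sigma^2\sigma^k$, the integral in (8) is $O(R^2\log R)$.

In all cases $\|y_{t_*}-y_0\|\lesssim R^{-1/4}\|y_0\|$, uniformly in $t_*$. For large $R$, continuity shows that $\|y_t\|$ never reaches $2\|y_0\|$. Thus $\|\nu_t\|\le2\|S_t\|\|\eta_0\|e^{-t}$ for all $t$. By Lemma 1, $S_t$ stays in a compact set. ∎

**Proof of Theorem 1 for $\alpha\in(0,1)$.** Let $\bar q$ be the Gaussian with the mean and covariance of the density proportional to $p^\alpha$. It is centered. By A3 and dominated convergence, $q_1\to\bar q$ as $R\to\infty$, so $\eta_1\to0$.

For large $R$, Lemma 1 places all $q_t$ with $t\ge1$ in the compact set $\{A_\alpha\ge A_\alpha(\bar q)/2\}$, which does not depend on $R$. On this set, (5) gives
$$\|\eta_{t+1}\|\le(1-\alpha)(1+C\|\eta_t\|^2)\|\eta_t\|.$$
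For small $\eta_1$, the sequence decays geometrically. Then $\prod_t(1+C\|\eta_t\|^2)<\infty$, so $\|\eta_t\|=O((1-\alpha)^t)$. The same bound holds for $\nu_t=S_t\eta_t$.

For partial symmetry, $q_{t+1}$ maximizes $\mathbb E_{\pi_t}\log q$ over block-diagonal Gaussians, so Lemma 1 still applies. For block-diagonal $Q$, the function $\Psi$ is even in $\theta_\Omega$. Hence (5) holds for $\eta_\Omega$, and the argument is unchanged. ∎

**Proof of Theorem 2.** Differentiate $\int qf(p/q)$ and use $\nabla_\nu^2q=2\nabla_Sq$. This gives
$$\nabla_\nu^2D_f=2\nabla_SD_f+\int_{p>0}\frac{p^2}{q}f''\Big(\frac pq\Big)P(x-\nu)(x-\nu)^\top P\,dx.\tag{10}$$
The integral is positive definite, and $\nabla_SD_f=0$ at $(\mu,S_*)$. So $\nabla_\nu^2D_f\succ0$ near that point. By symmetry, $\nabla_\nu D_f(\mu,S)=0$ for all nearby $S$. Therefore, locally,
$$D_f(\nu,S)\ge D_f(\mu,S)\ge D_f(\mu,S_*).\qquad∎$$

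**Proof of Theorem 3.** Let $\operatorname{Cov}(q_\circ)=vI$, and take
$$V(x)=\frac{\|x\|^2}{2v}+K\,w(\|x\|^2),\qquad w\in C_c^\infty(0,\infty),\quad K\ge0.$$
For $K=0$, the RKL equals $\|\nu\|^2/(2v)+\frac12\operatorname{tr}S-\frac12\log\det S$ up to a constant. This has a nondegenerate minimum at $(0,I)$.

Define three linear functionals by integrals over $u>0$:
$$\ell_0(w)=4\int w\,(u^{d/2}\psi')',\qquad \ell_1(w)=\int w\,(u^{d/2}\psi)',\qquad \ell_2(w)=\int w\,(u^{d/2+1}\psi')'.$$
Write $P=I+E$, so that $q=\sqrt{\det P}\,\psi((x-\nu)^\top P(x-\nu))$. Expand in $(\nu,E)$ and average over spheres. Up to a common positive factor, the first-order term of $\mathbb E_qw(\|x\|^2)$ is $\ell_1(w)\operatorname{tr}E/d$. When $\ell_1(w)=0$, the second-order term is
$$\frac{\ell_0(w)}{2d}\|\nu\|^2+\frac{\ell_2(w)}{2d(d+2)}\big((\operatorname{tr}E)^2+2\operatorname{tr}E^2\big).$$
It suffices to find $w$ with $\ell_1(w)=0$, $\ell_2(w)\ge0$ and $\ell_0(w)<0$, and then take $K$ large.

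Suppose there is no such $w$. By Farkas' lemma, $\ell_0=-a\ell_1+a'\ell_2$ for some $a\in\mathbb R$ and $a'\ge0$. Equating the integrands and integrating from $u=0$ gives
$$(4-a'u)\psi'(u)=-a\psi(u).$$
If $a'>0$, evaluating at $u=4/a'$ forces $a=0$. Then $\psi$ is constant, which is impossible for a density. So $a'=0$ and $q_\circ$ is Gaussian. ∎

### A.3 Recovery of correlations

We prove Theorem 4 in three parts.

**Part 1: reaching the ray.** We claim there is $\tau_1$ with $T(\tau_1)>\tau_1$ such that the trajectory passes within $o(1)$ of $(\tau_1,0)$ as $R\to\infty$.

For $\alpha>0$, we have $q_1\to\bar q=\mathcal N(0,I/\tau_1)$ with $\tau_1=T(0+)>0$. Since $T$ is strictly increasing, $T(\tau_1)>\tau_1$.

For $\alpha=0$, let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S$, and work in an eigenbasis. Put
$$\ell=(\det S)^{1/(2d)},\qquad \vartheta=\log(s_1/s_d).$$
The initial value $\vartheta_0$ does not depend on $R$. Consider the flow while $\vartheta\le\vartheta_0+1$ and $\ell\ge\ell_*$, where $\ell_*$ is a large constant. During this period every $s_i$ is comparable to $\ell^2$.

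Write $a(\|x\|)=x\cdot\nabla V(x)$. By A3, $a(r)$ is comparable to $r^k$ for $r$ beyond some $r_0$, and it is bounded for $r\le r_0$. Define
$$K_i=s_iH_{ii}(0,S)=\mathbb E_{\mathcal N(0,S)}\Big[a(\|x\|)\frac{x_i^2}{\|x\|^2}\Big].$$
We have $\dot S=S-SHS$. The proof of Theorem 1 gives $\delta\lesssim\ell^2R^{-4}$, and Lemma 1 gives $\ell\lesssim R^{5/4}$. By Lemma 2, for almost every $t$,
$$\frac d{dt}\log s_i=1-K_i+O(\delta\ell^{1+k_+})=1-K_i+O(R^{-1/4}\ell^k).\tag{11}$$
For large $\ell_*$, the quantity $\sum_iK_i-d=\mathbb Ea(\|x\|)-d$ is positive and comparable to $\ell^k$. For $k=0$ this uses $a_\infty>d$.

Symmetrizing under the exchange of $x_1$ and $x_d$ gives
$$K_1-K_d=\mathbb E_{\mathcal N(0,S)}\Big[a(\|x\|)\,\frac{x_1^2-x_d^2}{\|x\|^2}\tanh\frac{(s_d^{-1}-s_1^{-1})(x_1^2-x_d^2)}4\Big].$$
The factor multiplying $a$ is nonnegative, and $s_d^{-1}-s_1^{-1}$ is comparable to $\vartheta/\ell^2$. We split the expectation into three regions:

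- The event $\{\ell\le\|x\|\le2\ell,\ |x_1^2-x_d^2|\ge\ell^2/2\}$ has probability bounded below, so it contributes at least $c\vartheta\ell^k$.
- The ball $\|x\|\le r_0$ contributes at least $-C\vartheta/\ell^2$.
- The rest contributes a nonnegative amount.

Thus $K_1-K_d\ge c'\vartheta\ell^k$ for large $\ell_*$.

Change time by $du=\ell^k\,dt$. For large $R$, (11) becomes
$$-C\le\frac{d\log\ell}{du}\le-c,\qquad \frac{d\vartheta}{du}\le-c\vartheta+CR^{-1/4}.$$
Hence $\vartheta\le\vartheta_0e^{-cu}+O(R^{-1/4})$, so $\vartheta$ never reaches $\vartheta_0+1$. The scale $\ell$ reaches $\ell_*$ in finite time, and at that time $u\ge c\log R-C$. So both $\vartheta$ and $\eta$ are then $o(1)$.

Take $\tau_1=\ell_*^{-2}$. On the ray, $\ell$ is strictly decreasing at $\ell_*$, so $T(\tau_1)>\tau_1$. This proves the claim.

**Part 2: convergence.** Lemma 4 now applies. It gives $P_t=\tau_tI+O(\lambda^t)$ and $\eta_t=O(\lambda^t)$, with $\tau_t$ converging to a fixed point. For the flow, these estimates extend between integer times, because the time-$s$ maps for $s\in[0,1]$ preserve the ray and are locally Lipschitz, uniformly in $s$.

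In the original coordinates, $S_t=M/\tau_t+O(\lambda^t)$. Since $\operatorname{Corr}$ is smooth and invariant under scaling, (a) follows.

**Part 3: local minimality.** Let $\tau$ be a local minimizer on the ray. By rotation invariance, it is a stationary point among all Gaussians.

For $\alpha=0$, we have $\nabla_PJ=-\frac12S(H-P)S$. The Hessian in $P$ is therefore $-1/(2\tau^2)$ times the derivative of $H-P$. Minimality on the ray gives $F'(\tau)\le0$. By (6), the Hessian is positive definite on traceless matrices.

For $\alpha>0$ and $\nu=0$, we have $\nabla_P\log A_\alpha=\frac{1-\alpha}2(P^{-1}-P_+^{-1})$. The Hessian of $-\log A_\alpha$ in $P$ is therefore $\frac{1-\alpha}{2\tau^2}(\mathrm{Id}-\partial P_+/\partial P)$. Minimality on the ray gives $T'(\tau)\le1$, so $\Lambda(\tau)<1$. Again the Hessian is positive definite on traceless matrices.

By (10), the Hessian in $\nu$ is positive definite, and the mixed block vanishes by parity. Near our point, $D_\alpha$ is thus strictly convex in $(\nu,B)$ for each fixed $\tau$. By symmetry its gradient in these variables vanishes on the ray. So each nearby Gaussian has divergence at least that of the point on the ray with the same $\tau$, which proves (b). ∎

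### A.4 Stochastic gradients

**Proof of Theorem 5.** Translate and rescale so that $c=0$ and $L=1$. Then $m=1/\kappa\le1$, $\|\nu_0\|\le\Delta$, $\varepsilon\le1/(24\beta\kappa)$ and $R^2\ge22\beta\kappa\Delta^3$. Split $V=V_e+V_o$ into even and odd parts, so that $\|\nabla^2V_e\|\le1$ and $\|\nabla V_o\|\le\varepsilon$.

*Step 1: curvature.* Fix a unit vector $v$. On each line parallel to $v$, the conditional law of $q$ is Gaussian with variance $s^2=1/(v^\top Pv)$. Let $w$ be the restriction of $V$ to such a line, with the origin at the conditional mean. Gaussian integration by parts and A4 give
$$\mathbb Ew''(sZ)=\frac{\mathbb E[(w'(sZ)-w'(-sZ))\,2sZ]}{4s^2}\ge m-\frac b{4s^2}.$$
Averaging over lines, for every Gaussian $q$,
$$H\succeq mI-(\beta-1)P.\tag{12}$$

*Step 2: one update.* By (4),
$$\eta_{n+1}=(1-\gamma_n)\eta_n+\gamma_n\hat\rho,\qquad \hat\rho=\hat H\nu_n-\hat g.$$
The map $\nu\mapsto\frac12[\nabla V(\nu+y)+\nabla V(\nu-y)]$ is $1$-Lipschitz and has norm at most $\varepsilon$ at $\nu=0$. Given the past, $\hat\rho$ is thus an average of $B_n$ independent vectors, each with mean $\rho$ and norm at most $2\|\nu_n\|+\varepsilon$.

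The remainder $\rho$ is linear in $V$. By Lemma 2, $V_e$ contributes at most $\delta_n\|\nu_n\|/3$. By the definitions of $g$ and $H$, $V_o$ contributes at most $\varepsilon(1+\sqrt{\delta_n})$.

We use two Hoeffding inequalities. An average of $B$ independent vectors of norm at most one deviates from its mean by more than $u$ with probability at most $2e^{-Bu^2/8}$ [19]. For symmetric $d\times d$ matrices in operator norm, the bound is $2de^{-Bu^2/32}$ [21].

Take $u=1/(32\kappa(\beta+\Delta))$. By the choice of $B_n$, with conditional probability at least $1-\omega/(n+2)^2$,
$$\|\hat H-H\|\le u\le m/2,\qquad \|\hat\rho-\rho\|\le u(2\|\nu_n\|+\varepsilon).$$
The failure probabilities sum to less than $\omega$. We work on the event that none of these bounds fails.

By (12), $P_{n+1}\succeq(1-\gamma_n\beta)P_n+\frac12\gamma_nmI$. Since $\gamma_0=1/\beta$, induction gives $P_n\succeq I/\bar s$ for all $n\ge1$, where $\bar s=2\beta\kappa$. In particular, every step is well defined. Whenever $\delta_n\le1$, we also have
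$$\|\eta_{n+1}\|\le(1-\gamma_n)\|\eta_n\|+\gamma_n\Big(\frac{\delta_n\|\nu_n\|}3+2u\|\nu_n\|+3\varepsilon\Big).\tag{13}$$

*Step 3: contraction.* Put $r=1/(2\bar s)$, so that $6\varepsilon\le r$. Initially $\delta_0\le\Delta^2/R^2\le1$, and (13) gives
$$\|\eta_1\|\le\frac{4\Delta^3}{3R^2}+\frac{2u\Delta}\beta+3\varepsilon\le\frac r4+\frac r4+\frac r2=r.$$
Suppose $n\ge1$ and $\|\eta_n\|\le r$. Then $\|\nu_n\|\le\bar s\|\eta_n\|$ and $\delta_n\le\bar s\|\eta_n\|^2\le1$. The first two terms in the bracket of (13) are at most $\|\eta_n\|/12$ and $\|\eta_n\|/8$. Hence
$$\|\eta_{n+1}\|\le(1-\gamma_n/2)\|\eta_n\|+3\gamma_n\varepsilon\le r.$$
Iterating and multiplying by $\bar s$ gives
$$\|\nu_n\|\le\tfrac12\exp\Big(-\tfrac12\sum_{j=1}^{n-1}\gamma_j\Big)+\frac{12\beta\varepsilon}m.\tag{14}$$

*Step 4: from the center to the mean.* For $s\in[0,1]$, let $V_s=V_e+sV_o$ and $p_s\propto e^{-V_s}$. The function $V_s$ is a convex combination of $V(x)$ and $V(-x)$, so it satisfies A4. Also $\|\nabla V_s(0)\|\le\varepsilon$. Integration by parts gives
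$$d=\mathbb E_{p_s}[x\cdot\nabla V_s]\ge\frac m2\mathbb E_{p_s}\|x\|^2-b-\frac{\varepsilon^2}{2m}.$$
Thus $\mathbb E_{p_s}\|x\|^2\le2(d+4\beta)/m$.

The mean of $p_s$ vanishes at $s=0$ and has derivative $-\operatorname{Cov}_{p_s}(x,V_o)$. Since $|V_o(x)|\le\varepsilon\|x\|$, Cauchy–Schwarz gives $\|\mathbb E_px\|\le2\varepsilon(d+4\beta)/m$. Adding this to (14) and undoing the scaling proves the theorem. ∎

**Proof of Proposition 2.** Fix a smooth radial function $\chi$ with values in $[0,1]$, equal to one for $\|x\|\le\frac12$ and zero for $\|x\|\ge1$. For $\|z\|=10\sqrt d$, put $W_z(x)=100d\,\chi((x-z)/\sqrt d)$. For the two tasks we use, respectively,
$$V=\tfrac12\|x\|^2-W_z-W_{-z},\qquad V=\tfrac12\|x\|^2-W_z.$$
Since $\|\nabla^2W_z\|=O(1)$ and $\|\nabla W_z\|=O(\sqrt d)$, both satisfy A4 with the stated constants.

On the ball of radius $\sqrt d/2$ about $z$ we have $V\le-44d$, and this ball has volume at least one. Outside the wells, $\int e^{-V}\le(2\pi)^{d/2}$. So the wells carry mass at least $1-e^{-40d}$. In the second case, the mean lies within $2\sqrt d$ of $z$. For either task, a successful algorithm must therefore output a point within $3\sqrt d$ of $z$ or $-z$ with probability at least $\frac13$.

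Choose $z$ uniformly on its sphere. A uniform unit vector $\theta$ satisfies $\Pr(\theta_1\ge u)\le e^{-du^2/2}$. Hence any fixed point lies within $3\sqrt d$ of $z$ or $-z$ with probability at most $2e^{-d/3}$.

Run an $N$-query algorithm on the potential $\frac12\|x\|^2$. Its queries and output are independent of $z$, so they all miss both balls with probability at least $1-2(N+1)e^{-d/3}$. On that event, it behaves identically on the true potential. Therefore $2(N+1)e^{-d/3}\ge\frac13$. ∎
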